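# Tight Excess Risk Bounds for Renormalized Sharpness-Aware Minimization Without Uniform Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable SAM (SSAM) modifies sharpness-aware minimization (SAM) by rescaling the descent gradient to the length of the ascent gradient. For $\mu$-strongly convex, $L$-smooth losses with gradients bounded by $G$, the existing bound on its long-run excess risk has order $(G^2/\mu)(1/n+\rho L+\eta/\rho)$. Here $n$ is the sample size, $\eta$ the learning rate and $\rho$ the perturbation radius. We show that the worst-case order is
$$\frac{G^2}{\mu}\Big(\frac1n+\eta\mu+\theta^2\Big),\qquad \theta=\frac{\rho(L-\mu)}{2+\rho(L+\mu)}\le\frac{\rho L}{2}.$$
Our upper and lower bounds match throughout the parameter range of the earlier result. They also match for every radius when $\eta\le1/L$ and $n$ exceeds a polynomial in $\kappa=L/\mu$. The match is up to absolute constants for a randomly chosen iterate, and up to a factor $1+\log\kappa$ on the middle term for the last iterate. We also show that SSAM can fail to be uniformly stable. The upper bound instead comes from approximating SSAM by a member of a small family of stable algorithms. As a consequence, renormalization can raise the error floor of SAM by a factor of order $\kappa$.

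## 1 Introduction

Given a sample $S=(z_1,\dots,z_n)$ drawn i.i.d. from a distribution $\mathfrak D$, a learning algorithm usually works with the empirical risk, although it is judged by the population risk:
$$F_S(w)=\frac1n\sum_{i=1}^nf(w,z_i),\qquad F_{\mathfrak D}(w)=\mathbb E_{z\sim\mathfrak D}f(w,z).$$
Sharpness-aware minimization (Foret et al., 2021) tries to narrow the gap between the two by evaluating each gradient after a short ascent step. Tan et al. (2025) introduced SSAM, which keeps the direction of this gradient but gives it the length of the ordinary stochastic gradient. They reported that this makes training more tolerant of large learning rates.

Their main theorem concerns the expected excess risk $\varepsilon_T=\mathbb E[F_{\mathfrak D}(w_T)]-\min F_{\mathfrak D}$ for $\mu$-strongly convex, $L$-smooth, $G$-Lipschitz losses. If $\gamma_{\rm upp}<1$ bounds the rescaling factor, it states that
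$$\limsup_{T\to\infty}\varepsilon_T\le\frac{2G^2(\mu+L)}{n\mu L(1+\mu\rho)}+\frac{LG^2(\rho^2L+\gamma_{\rm upp}\eta)}{4\mu\rho(\mu+L)},\tag{1}$$
provided that
$$0<\eta\le\frac1{\gamma_{\rm upp}}\left[\frac2{\mu+L}-\frac{(\mu+L)\rho L}{2\mu(\mu+\rho L^2)}\right].\tag{2}$$

To our knowledge, (1) is still the only excess risk bound for SSAM, and it has several limitations. It is linear in $\rho$, and it diverges as $\rho\to0$, even though SSAM then becomes stochastic gradient descent (SGD). Condition (2) can hold only if $\rho L<4/(\kappa-1)^2$. Finally, the stability argument behind (1) gives the runs on two neighboring samples the same rescaling factor, whereas the algorithm computes a separate factor in each run.

We analyze the algorithm with its actual rescaling factors. Write $\ell=1+\log\kappa$. Our contributions are the following.

1. **A sharper bound on a wider range.** We bound the excess risk for all $\rho>0$, $\eta\le2/(\mu+L)$, $n$ and $T$, in every dimension (Theorem 11). Whenever (2) holds, and also for every $\rho$ when $\eta\le1/L$ and $n\ge\kappa^3\ell^2$, the bound is
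$$\varepsilon_T\le C\,\frac{G^2}{\mu}\Big(e^{-\eta\mu T/4}+\frac1n+\ell\eta\mu+\theta^2\Big)$$
with an absolute constant $C$. For a randomly chosen iterate, the factor $\ell$ disappears.
2. **A matching lower bound.** The terms $1/n$, $\eta\mu$ and $\theta^2$ are necessary for all admissible parameter values (Theorem 13). SSAM can therefore have a larger error floor than SAM, by a factor of order $\kappa$.
3. **Failure of uniform stability.** The uniform stability of SSAM need not improve as $n$ grows (Proposition 1). Our proof replaces it by a randomized rounding of the rescaling factors.

Section 2 discusses earlier work. Section 3 describes the algorithm and our approach, and Section 4 proves the bounds. Section 5 lists what remains open.

## 2 Related Works

Two lines of work on SAM are relevant here.

The first studies the training loss. Andriushchenko and Flammarion (2022) analyzed the unnormalized ascent step used in this paper, with a decaying radius in the stochastic case. For a constant radius, Oikonomou and Loizou (2025) proved linear convergence to a floor that is linear in $\rho$, and they later enlarged the admissible learning rates (Oikonomou and Loizou, 2026). For the normalized ascent step, Si and Yun (2023) proved a stochastic floor that is quadratic in the radius and showed that it cannot be avoided. These results do not cover the renormalized descent step or the population risk.

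The second studies generalization through algorithmic stability (Bousquet and Elisseeff, 2002; Hardt et al., 2016). The closest work is Tan et al. (2025). Fu et al. (2026) give a similar excess risk analysis for an extragradient variant, and Sun and Lin (2026) apply on-average stability to SAM on interpolating networks.

Our argument does not require SSAM itself to be stable, and it borrows several ideas. The rounding in Lemma 8 is a dynamic form of Maurey's empirical method (Pisier, 1981). Lemma 7 adapts an argument of Feldman and Vondrák (2018), who select among stable algorithms with the exponential mechanism (McSherry and Talwar, 2007; Bassily et al., 2016). The zero-score candidate and the multiplicative exchange inequality come from their proof. Carmon et al. (2024) used the nonnegativity of the Bregman divergence at the population minimizer to study empirical risk minimization. London (2017) and Foster et al. (2019) give other ways to combine stability with a data-dependent choice.

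## 3 Methodology

As in the analysis of Tan et al. (2025), each step uses one example. Fix $w_0$, and draw indices $i_0,i_1,\dots$ uniformly from $\{1,\dots,n\}$, independently of each other and of $S$. Put
$$f_t=f(\cdot,z_{i_t}),\qquad g_t=\nabla f_t(w_t),\qquad h_t=\nabla f_t(w_t+\rho g_t).$$
The two algorithms are
$$\text{SAM: }\ w_{t+1}=w_t-\eta h_t,\qquad\quad\text{SSAM: }\ w_{t+1}=w_t-\eta\gamma_th_t,\quad\gamma_t=\frac{\|g_t\|}{\|h_t\|}.$$
If $g_t=0$, then $h_t=0$ and we set $\gamma_t=1/(1+\rho L)$.

The factor $\gamma_t$ is close to one when $\rho$ is small. However, it can vary quickly enough with $w_t$ to push nearby trajectories apart.

**Proposition 1.** *For every sufficiently small $\rho>0$, there are a constant $c>0$ and a nonnegative, $1$-strongly convex, $17$-smooth loss on $\mathbb R^2$ with the following properties. For $\eta\le1$, SSAM started at the origin stays in a ball on which all gradients have norm at most $4$. For every even $n$, there are samples $S,S'$ differing in one example such that, for all sufficiently small $\eta$ and a suitable $T$,*
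$$\sup_z\mathbb E\big|f(w_T(S),z)-f(w_T(S'),z)\big|\ge c.$$

The proof is in Appendix A. Since $c$ does not depend on $n$, the $O(1/n)$ uniform stability bound derived with a common factor does not hold for SSAM itself.

We therefore treat $\eta\gamma_t$ as a learning rate chosen by the data. We round it at random to a sequence that equals a fixed value except at a few times, and these times are chosen independently of the data. The data then determine only one bit at each of these times. Every fixed bit string defines a stable run of SGD, and there are few enough strings to control all these runs together.

## 4 Theoretical Analysis

We first bound the excess risk of SAM, which serves as a benchmark. We then prove the upper bound for SSAM and show that it is attained.

### 4.1 Notations and Preliminaries

Let $w^*$ and $w_S^*$ minimize $F_{\mathfrak D}$ and $F_S$. Define
$$\varepsilon_t=\mathbb E[F_{\mathfrak D}(w_t)-F_{\mathfrak D}(w^*)],\qquad a_t=\mathbb E[F_S(w_t)-F_S(w_S^*)].$$
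Their averages over the integers $T/2<t\le T$ are denoted by $\bar\varepsilon_T$ and $\bar a_T$. Thus $\bar\varepsilon_T$ is the excess risk of an iterate chosen uniformly from the second half of the run. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

**Assumption 1.** *Each $f(\cdot,z)$ is $\mu$-strongly convex and $L$-smooth on $\mathbb R^d$. There is a closed convex set $\mathcal W$, not depending on $S$, that contains $w^*$ and all iterates $w_t$ of the algorithm under study, and $\|\nabla f(w,z)\|\le G$ for all $w\in\mathcal W$ and all $z$.*

A strongly convex function cannot be Lipschitz on all of $\mathbb R^d$, so the gradient bound has to be imposed on a subset, as in Hardt et al. (2016). The ascent points need not lie in $\mathcal W$. For $w\in\mathcal W$, strong convexity gives
$$\|w-w_S^*\|\le\frac G\mu,\qquad F_S(w)-F_S(w_S^*)\le\frac{G^2}{2\mu},\qquad F_{\mathfrak D}(w)-F_{\mathfrak D}(w^*)\le\frac{G^2}{2\mu}.\tag{3}$$

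We use the coercivity inequality for a $\mu$-strongly convex, $L$-smooth function $f$ (Nesterov, 2004, Theorem 2.1.12) in the equivalent form
$$\Big\|\nabla f(w)-\nabla f(v)-\tfrac{L+\mu}2(w-v)\Big\|\le\tfrac{L-\mu}2\|w-v\|.\tag{4}$$
It implies that $w\mapsto w-s\nabla f(w)$ is $(1-s\mu)$-Lipschitz for $0\le s\le2/(\mu+L)$.

The next lemma makes any separate assumption on $\gamma_t$ unnecessary.

**Lemma 2.** *At every step,*
$$\frac1{1+\rho L}\le\gamma_t\le\frac1{1+\rho\mu}\le\frac1{1+\rho L}+2\theta,\qquad\|\gamma_th_t-g_t\|\le\sqrt2\,\theta\|g_t\|.$$

*Proof.* Let $c=1+\rho(L+\mu)/2$. By (4), $\|h_t-cg_t\|\le\theta c\|g_t\|$. The first two inequalities follow because $c(1+\theta)=1+\rho L$ and $c(1-\theta)=1+\rho\mu$. The third follows from $(1+\rho\mu)(1+\rho L)\ge c$.

If $g_t\ne0$, the angle $\varphi$ between $h_t$ and $g_t$ is acute and satisfies $\sin\varphi\le\theta$. Hence $\|\gamma_th_t-g_t\|^2=2(1-\cos\varphi)\|g_t\|^2\le2\theta^2\|g_t\|^2$. ∎

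**Lemma 3.** *Let $f$ be $\mu$-strongly convex and $L$-smooth, and let $0\le s\le1/L$. For all $w,v,p,q$,*
$$\big\|w-v-s\big(\nabla f(w+p)-\nabla f(v+q)\big)\big\|^2\le\Big(1-\frac{s\mu}4\Big)\|w-v\|^2+3sL\|p-q\|^2.$$

*Proof.* Put $x=w-v$, $r=p-q$, $y=\nabla f(w+p)-\nabla f(v+q)$ and $P=\langle x+r,y\rangle$. Cocoercivity and strong convexity give
$$P\ge\|y\|^2/L,\qquad P\ge\mu\|x+r\|^2\ge\tfrac\mu2\|x\|^2-\mu\|r\|^2.$$
The first inequality yields $s^2\|y\|^2\le sP$ and $2\langle r,y\rangle\le2L\|r\|^2+P/2$. Therefore
$$\|x-sy\|^2=\|x\|^2-2sP+2s\langle r,y\rangle+s^2\|y\|^2\le\|x\|^2-\tfrac s2P+2sL\|r\|^2.$$
The second lower bound on $P$ completes the proof. ∎

**Remark 4.** Assumption 1 holds for SSAM on ridge-regularized Lipschitz losses at every radius. Let $f=\tilde f+\frac\mu2\|w\|^2$, where $\tilde f$ is convex, $(L-\mu)$-smooth and $G/2$-Lipschitz. Then $h_t=(1+\rho\mu)(\mu w_t+y_t)$ with $\|y_t\|\le G/2$. If $\eta\mu\le1$, Lemma 2 shows that $w_{t+1}$ is a convex combination of $w_t$ and $-y_t/\mu$. We may thus take $\mathcal W=\{\|w\|\le G/(2\mu)\}$ whenever this ball contains $w_0$.

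### 4.2 Expected Excess Risk Analysis of SAM

**Theorem 5.** *Let Assumption 1 hold for SAM, with $\eta\le1/L$ and $\rho L\le1/(5\sqrt\kappa)$. Then*
$$\bar\varepsilon_T^{\,\rm sam}\le\frac{G^2}{\mu^2\eta T}+\frac{39G^2}{\mu n}+\eta G^2+\frac{L\rho^2G^2}2.$$

*Proof.* Apply Lemma 3 with $p=\rho\nabla f_t(w)$ and $q=\rho\nabla f_t(v)$. Since $3\rho^2L^3\le\mu/8$, a SAM step on a fixed example is $(1-\eta\mu/16)$-Lipschitz. Also $\|h_t\|\le(1+\rho L)G\le1.2G$. For two runs on samples differing in one example, it follows that
$$\mathbb E\|w_{t+1}-w'_{t+1}\|\le(1-\eta\mu/16)\,\mathbb E\|w_t-w_t'\|+2.4\eta G/n.$$
Thus $\mathbb E\|w_t-w_t'\|\le39G/(\mu n)$. The usual exchange of one example with an independent copy gives $\mathbb E[F_{\mathfrak D}(w_t)-F_S(w_t)]\le39G^2/(\mu n)$. As $\mathbb EF_S(w_S^*)\le F_{\mathfrak D}(w^*)$, we obtain $\varepsilon_t\le a_t+39G^2/(\mu n)$.

To bound $a_t$, we regard $h_t$ as an inexact gradient at $w_t$, following Devolder et al. (2014). Convexity and smoothness at the point $w_t+\rho g_t$ give, for every $u$,
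$$\langle h_t,w_t-u\rangle\ge f_t(w_t)-f_t(u)-L\rho^2G^2/2.$$
Consequently,
$$\mathbb E\|w_{t+1}-w_S^*\|^2\le\mathbb E\|w_t-w_S^*\|^2-2\eta a_t+\eta L\rho^2G^2+2\eta^2G^2.$$
Sum over $T/2<t\le T$ and use (3). ∎

### 4.3 Expected Excess Risk Analysis of SSAM

Throughout this subsection, $w_t$ denotes the SSAM iterates, Assumption 1 holds, and $\eta\le2/(\mu+L)$.

#### 4.3.1 Stability

Define the centered loss
$$\phi(w,z)=f(w,z)-f(w^*,z)-\langle\nabla f(w^*,z),w-w^*\rangle,$$
and let $\Phi_S$ and $\Phi_{\mathfrak D}$ be its empirical and population means. Since $\nabla F_{\mathfrak D}(w^*)=0$, we have $\varepsilon_T=\mathbb E\Phi_{\mathfrak D}(w_T)$. We use three properties.

- **(P1)** $\phi(w,z)\ge\frac\mu2\|w-w^*\|^2\ge0$.
- **(P2)** $\phi(\cdot,z)$ is $2G$-Lipschitz on $\mathcal W$ and vanishes at $w^*$.
- **(P3)** $\sqrt{\Phi_S}$ and $\sqrt{\Phi_{\mathfrak D}}$ are $\sqrt{L/2}$-Lipschitz.

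The last property holds because a nonnegative $L$-smooth function $\Phi$ satisfies $\|\nabla\Phi\|^2\le2L\Phi$.

A *schedule* is a sequence $s\in[0,2/(\mu+L)]^T$. It defines a run of projected SGD with the same indices as SSAM:
$$u_0^s=w_0,\qquad u^s_{t+1}=\Pi_{\mathcal W}\big(u_t^s-s_t\nabla f_t(u_t^s)\big).$$
These runs are used only in the analysis. Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy $z_i'$. Step $t$ contracts distances by $1-s_t\mu$, and changing its example moves its output by at most $2Gs_t$. For fixed indices and a fixed schedule, therefore,
$$\|u_T^s(S)-u_T^s(S^{(i)})\|\le2G\sum_{t<T:\,i_t=i}s_t\prod_{t<r<T}(1-s_r\mu).\tag{5}$$
The sum of the right-hand side over $i$ telescopes and is at most $2G/\mu$.

We first compare SSAM with a single run of SGD.

**Lemma 6.** *Let $v_t$ be the run with constant schedule $\eta$. Then $\|w_t-v_t\|\le\sqrt2\,\theta G/\mu$ for all $t$, and*
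$$\varepsilon_T\lesssim\mathbb E\Phi_S(w_T)+\frac{G^2}\mu\Big(\frac1n+\min\{\theta,\kappa\theta^2\}\Big).$$

*Proof.* Since $w_{t+1}\in\mathcal W$, Lemma 2 gives
$$\|w_{t+1}-v_{t+1}\|\le(1-\eta\mu)\|w_t-v_t\|+\sqrt2\,\eta\theta G,$$
which proves the first claim. Exchanging $z_i$ with $z_i'$ and using (5) and (P2), we get
$$\mathbb E[\Phi_{\mathfrak D}(v_T)-\Phi_S(v_T)]=\frac1n\sum_i\mathbb E\big[\phi(v_T(S^{(i)}),z_i)-\phi(v_T(S),z_i)\big]\le\frac{4G^2}{\mu n}.$$
Now pass from $v_T$ to $w_T$ in both risks. Doing so with (P2) gives the term $\theta$. Doing so with (P3), in the form $\Phi(w)\le2\Phi(v)+L\|w-v\|^2$, gives the term $\kappa\theta^2$. ∎

The term $\kappa\theta^2$ is a factor $\kappa$ larger than the one we want. To remove this factor, we compare SSAM with many runs at once.

**Lemma 7.** *Fix the indices and a set $M$ of $m$ times. Let $\mathcal C$ be a fixed family of at most $2^m$ schedules that agree outside $M$, and put*
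$$Q=\max_{s\in\mathcal C}\Big(\sqrt{\Phi_{\mathfrak D}(u_T^s)}-5\sqrt{\Phi_S(u_T^s)}\Big)_+.$$
*Then*
$$\mathbb E_SQ^2\lesssim\frac{G^2}\mu\Big(\frac1n+\frac{\kappa(m+1)^2}{n^2}\Big).$$

*Proof.* If $m>n/4$, the claim follows from (3). Assume $m\le n/4$, and write $u^s=u_T^s$.

*Step 1: many examples have little influence on any run.* The numbers
$$p_i=\sum_{t\notin M:\,i_t=i}s_t\prod_{t<r<T,\ r\notin M}(1-s_r\mu)$$
do not depend on $s\in\mathcal C$, and they sum to at most $1/\mu$. Let $I$ be the set of indices $i$ that satisfy $p_i\le2/(\mu n)$ and are not sampled at any time in $M$. Then $|I|\ge n/2-m\ge n/4$, and $I$ does not depend on $S$. By (5),
$$\|u^s(S)-u^s(S^{(i)})\|\le\delta:=\frac{4G}{\mu n}\qquad(i\in I,\ s\in\mathcal C).\tag{6}$$
Add one more candidate to $\mathcal C$, whose output is always $w^*$. It also satisfies (6). Define the scores $q_s=\sqrt{\Phi_{\mathfrak D}(u^s)}-5\sqrt{\Phi_S(u^s)}$. The new candidate has score zero, so $Q=\max_sq_s$.

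*Step 2: the scores have low sensitivity.* For $u\in\mathcal W\setminus\{w^*\}$, (P1) and (P2) give
$$\Big|\sqrt{\Phi_S(u)}-\sqrt{\Phi_{S^{(i)}}(u)}\Big|\le\frac{2G\|u-w^*\|/n}{\sqrt{2\mu}\,\|u-w^*\|}=\frac{\sqrt2\,G}{n\sqrt\mu}.$$
At $u=w^*$ the left-hand side is zero. Together with (P3) and (6), this shows that replacing $z_i$, for $i\in I$, changes each score by at most
$$6\sqrt{L/2}\,\delta+\frac{5\sqrt2\,G}{n\sqrt\mu}\le\Delta:=\frac{25\sqrt L\,G}{\mu n}.$$

*Step 3: select a nearly worst run.* Draw a candidate $\sigma$ with probabilities $P_s(S)\propto\exp(q_s/(2\Delta))$. By Step 2, $P_s(S^{(i)})\le eP_s(S)$ for $i\in I$. For $x\ge0$, the shortfall $\xi=Q-q_\sigma$ satisfies
$$\Pr\big(\xi\ge2\Delta(\log(2^m+1)+x)\mid S\big)\le e^{-x}.$$
Hence $\mathbb E\xi^2\lesssim(m+1)^2\Delta^2$.

*Step 4: the selected run generalizes.* For $i\in I$, exchanging $z_i$ and $z_i'$ gives
$$\begin{aligned}\mathbb E\Phi_{\mathfrak D}(u^\sigma)&=\mathbb E\sum_sP_s(S^{(i)})\,\phi(u^s(S^{(i)}),z_i)\\&\le\mathbb E\sum_sP_s(S^{(i)})\,\phi(u^s(S),z_i)+2G\delta\ \le\ e\,\mathbb E\phi(u^\sigma,z_i)+2G\delta.\end{aligned}$$
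Average over $i\in I$. Since $\phi\ge0$ and $|I|\ge n/4$,
$$\mathbb E\Phi_{\mathfrak D}(u^\sigma)\le4e\,\mathbb E\Phi_S(u^\sigma)+2G\delta.\tag{7}$$
Squaring the identity $Q+5\sqrt{\Phi_S(u^\sigma)}=\sqrt{\Phi_{\mathfrak D}(u^\sigma)}+\xi$ yields
$$Q^2+25\,\Phi_S(u^\sigma)\le2\Phi_{\mathfrak D}(u^\sigma)+2\xi^2.$$
By (7) and $8e<25$, we conclude that $\mathbb EQ^2\le4G\delta+2\mathbb E\xi^2$, which is the stated bound. ∎

Next we construct a small family that contains a close approximation of SSAM.

**Lemma 8.** *Suppose that $\kappa\ge2$, $\theta\le1/7$ and $\eta\le1/L$, and let $\max\{1,3\kappa\theta\}\le k\le\kappa/2$. There are a random set of times $M$ and a family $\mathcal C$ of $2^{|M|}$ schedules agreeing outside $M$, jointly independent of the sample and the indices, such that*
$$\mathbb E(|M|+1)^2\lesssim k^2\ell^2,\qquad\mathbb E\min_{s\in\mathcal C}\|w_T-u_T^s\|^2\lesssim\frac{\theta^2G^2}{k\mu^2}.$$

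*Proof.* Since $\kappa\ge2$, we have $\theta\ge\rho L/(4+3\rho L)$. It follows that $\rho L\le1$ and $\rho L\le7\theta$. Set
$$\alpha=\frac\eta{1+\rho L},\qquad\beta_t=\eta\gamma_t-\alpha,\qquad\lambda=\frac\theta{k\mu}.$$
Lemma 2 and the conditions on $k$ give $\alpha\ge\eta/2$ and $0\le\beta_t\le2\eta\theta\le\lambda\le1/(3L)$.

*The family.* Let $N=\lceil8\log\kappa/(\eta\mu)\rceil$ and $t_0=\max\{0,T-N\}$. Take uniform variables $U_t$ on $[0,1]$, independent of each other and of everything else, and set
$$M=\{t_0\le t<T:\ U_t<2\eta\theta/\lambda\}.$$
Let $\mathcal C$ consist of the schedules with $s_t=\eta$ for $t<t_0$, with $s_t\in\{\alpha,\alpha+\lambda\}$ for $t\in M$, and with $s_t=\alpha$ at all other times. These are valid schedules because $\alpha+\lambda\le4/(3L)\le2/(\mu+L)$. The variable $|M|$ is binomial with mean at most $2k\eta\mu N\le16k\ell$, which proves the first bound.

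*The approximating member.* For $t\ge t_0$, choose $s_t=\alpha+\lambda\mathbf 1\{U_t<\beta_t/\lambda\}$. This schedule belongs to $\mathcal C$. Condition on the sample and the indices, which fixes the SSAM trajectory. For $t\ge t_0$, the variable $s_t$ is then independent of $u_t^s$, has mean $\eta\gamma_t$, and has variance at most $2\eta\theta\lambda$.

Put $x_t=w_t-u_t^s$. Since $w_{t+1}\in\mathcal W$,
$$\|x_{t+1}\|\le\big\|x_t-\eta\gamma_t\big(h_t-\nabla f_t(u_t^s)\big)+(s_t-\eta\gamma_t)\nabla f_t(u_t^s)\big\|.$$
The last term has conditional mean zero. Lemma 3, with step $\eta\gamma_t\in[\eta/2,\eta]$, $p=\rho g_t$ and $q=0$, gives
$$\mathbb E\|x_{t+1}\|^2\le(1-\eta\mu/8)\,\mathbb E\|x_t\|^2+3\eta L\rho^2G^2+2\eta\theta\lambda G^2.$$
If $t_0=0$, then $x_{t_0}=0$. Otherwise, Lemma 6 gives $\|x_{t_0}\|^2\le2\theta^2G^2/\mu^2$, and this initial error is multiplied by $(1-\eta\mu/8)^N\le1/\kappa$. In both cases,
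$$\mathbb E\|x_T\|^2\le\frac{G^2}{\mu^2}\Big(\frac{2\theta^2+24\rho^2L^2}\kappa+\frac{16\theta^2}k\Big).$$
The second bound follows from $\rho L\le7\theta$ and $k\le\kappa$. ∎

To state the resulting generalization bound, define
$$R_0=\min\{\theta,\kappa\theta^2\},\qquad R_1=\kappa\Big(\frac{\ell\theta^2}n\Big)^{2/3},\qquad R=\begin{cases}\min\{R_0,R_1\}&\text{if }\eta\le1/L,\\R_0&\text{otherwise.}\end{cases}$$

**Theorem 9.** *For every $T$,*
$$\varepsilon_T\lesssim a_T+\frac{G^2}\mu\Big(\frac1n+\theta^2+R\Big).$$

*Proof.* By Young's inequality,
$$\Phi_S(w)\le F_S(w)-F_S(w_S^*)+\frac{\|\nabla F_S(w^*)\|^2}\mu+\frac\mu4\|w-w^*\|^2.$$
The last term is at most $\Phi_S(w)/2$ by (P1), and $\mathbb E\|\nabla F_S(w^*)\|^2\le G^2/n$. Hence $\mathbb E\Phi_S(w_T)\le2a_T+2G^2/(\mu n)$. Lemma 6 now proves the claim with $R_0$ in place of $R$.

It remains to prove the claim with $R_1$ when $\eta\le1/L$. Let $k_*=(\theta n/\ell)^{2/3}$. If $\kappa<2$ or $\theta>1/7$, then $R_0\le7\theta^2$ and we are done. Otherwise $\theta>0$, and
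$$R_1=\frac{\kappa\theta^2}{k_*}=\frac{\kappa k_*^2\ell^2}{n^2}.$$
If $k_*\le\max\{1,3\kappa\theta\}$, then $R_0\le3R_1$ and we are again done.

In the remaining case, Lemma 8 applies with $k=\min\{k_*,\kappa/2\}$. For the family it provides, (P3) gives
$$\sqrt{\Phi_{\mathfrak D}(w_T)}\le5\sqrt{\Phi_S(w_T)}+Q+6\sqrt{L/2}\,\min_{s\in\mathcal C}\|w_T-u_T^s\|.$$
Square this inequality, and apply Lemma 7 conditionally on the indices and on $(M,\mathcal C)$. We obtain
$$\varepsilon_T\lesssim\mathbb E\Phi_S(w_T)+\frac{G^2}\mu\Big(\frac1n+\frac{\kappa k^2\ell^2}{n^2}+\frac{\kappa\theta^2}k\Big).$$
The last two terms in parentheses sum to at most $2R_1+2\theta^2$. ∎

#### 4.3.2 Convergence

On the training loss, SSAM is a biased stochastic gradient method, and a floor proportional to the squared bias is familiar for such methods (Ajalloeian and Stich, 2020). For the last iterate we compare with earlier iterates, following Shamir and Zhang (2013) and Jain et al. (2019). We arrange the comparison so that no logarithm multiplies the bias.

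**Theorem 10.** *For every $T\ge1$,*
$$\bar a_T\lesssim\frac{G^2}\mu\big(e^{-\eta\mu T/4}+\eta\mu+\theta^2\big),\qquad a_T\lesssim\frac{G^2}\mu\big(e^{-\eta\mu T/4}+\ell\eta\mu+\theta^2\big).$$

*Proof.* By (3), we may assume $\eta\mu T\ge4$. Let $\mathbb E_t$ denote expectation given $S,i_0,\dots,i_{t-1}$. Lemma 2 gives $\mathbb E_t[\gamma_th_t]=\nabla F_S(w_t)+b_t$ with $\|b_t\|\le\sqrt2\,\theta G$. Moreover, $\|\gamma_th_t\|\le G$. For any $\nu>0$ and any $u$ determined by the conditioning, strong convexity and Young's inequality yield
$$\mathbb E_t\|w_{t+1}-u\|^2\le(1-\eta\mu+\nu)\|w_t-u\|^2-2\eta\big(F_S(w_t)-F_S(u)\big)+\eta^2G^2\Big(1+\frac{2\theta^2}\nu\Big).\tag{8}$$

*Averages.* Take $u=w_S^*$ and $\nu=\eta\mu/2$. With $D_t=\mathbb E\|w_t-w_S^*\|^2$ and $\Gamma=\eta G^2+4\theta^2G^2/\mu$, we get
$$D_{t+1}\le(1-\eta\mu/2)D_t-2\eta a_t+\eta\Gamma.$$
In particular, $D_t\le e^{-\eta\mu t/2}G^2/\mu^2+2\Gamma/\mu$. For any integer $N$ with $1/(\eta\mu)\le N\le\lceil T/2\rceil$, summing the recursion gives
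$$\frac1N\sum_{T-N<t\le T}a_t\le\frac{D_{T-N+1}}{2\eta N}+\frac\Gamma2\le\frac{G^2}{2\mu}e^{-\eta\mu T/4}+\frac{3\Gamma}2.\tag{9}$$
Taking $N=\lceil T/2\rceil$ proves the first bound.

*Last iterate.* Choose $J\ge0$ with $1/(\eta\mu)\le2^J<2/(\eta\mu)$, and let $A_j=\min\{a_t:T-2^j<t\le T\}$. Then $A_0=a_T$, and (9) bounds $A_J$.

Fix $j<J$, put $N=2^j$, and let $\tau$ attain $A_{j+1}$. If $\tau>T-N$, then $A_j=A_{j+1}$. Otherwise we bound $A_j-A_{j+1}$ in two ways.

First, unroll (8) over $\tau\le t\le T$ with $u=w_\tau$ and $\nu=1/(2N)$, dropping the term $-\eta\mu$. There are at most $2N$ steps, the weights $(1+\nu)^{T-t}$ lie in $[1,e]$, and $a_t\ge a_\tau$ throughout. Therefore
$$2\eta N(A_j-A_{j+1})\le2\eta\sum_{t=\tau}^T(a_t-a_\tau)\le2eN\eta^2G^2(1+4N\theta^2).$$

Second, smoothness and the inequality $-\|x\|^2-\langle x,b_t\rangle\le\|b_t\|^2/4$ give $a_{t+1}\le a_t+\eta G^2(\theta^2+\eta L)/2$. Since $T-N<\tau+N\le T$,
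$$A_j-A_{j+1}\le a_{\tau+N}-a_\tau\le N\eta G^2(\theta^2+\eta L)/2.$$

Together, these bounds show that
$$A_j-A_{j+1}\lesssim\eta G^2\big(\min\{1,2^j\eta L\}+2^j\theta^2\big).$$
For $j<J$ we have $2^j\eta L<\kappa$, so the minima sum to at most $3+\log_2\kappa$. Also $\sum_{j<J}2^j\le2/(\eta\mu)$. Thus $a_T-A_J\lesssim\ell\eta G^2+\theta^2G^2/\mu$. ∎

Combining the two parts gives our main result.

**Theorem 11.** *Let Assumption 1 hold for SSAM. For all $\rho>0$, $0<\eta\le2/(\mu+L)$ and $n,T\ge1$,*
$$\varepsilon_T\lesssim\frac{G^2}\mu\Big(e^{-\eta\mu T/4}+\frac1n+\ell\eta\mu+\theta^2+R\Big).$$
*The same bound holds for $\bar\varepsilon_T$ with $\eta\mu$ in place of $\ell\eta\mu$. In both bounds, $R$ can be omitted under either of the following conditions:*

- **(a)** *$\kappa^3\ell^2\theta^2\le25$, which holds whenever (2) does;*
- **(b)** *$\eta\le1/L$ and $n\ge\kappa^3\ell^2$, with no restriction on $\rho$.*

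*Proof.* The bounds follow from Theorems 9 and 10.

Suppose first that $\eta\le1/L$, so that $R^3\le R_1^3=\kappa^3\ell^2\theta^4/n^2$. This is at most $25\theta^2/n^2$ under (a), and at most $\theta^4/n$ under (b). In either case, $R\lesssim\theta^2+1/n$. If instead $\eta>1/L$ and (a) holds, then $R\le\kappa\theta^2\le25/\kappa\le25\eta\mu$.

Appendix B verifies that (2) implies both (a) and $\eta\le2/(\mu+L)$. ∎

**Remark 12.** Up to absolute constants, Theorem 11 is at least as strong as (1) wherever (1) applies. If $\rho L\ge1$, the right-hand side of (1) is at least $G^2/(8\mu)$, which is the trivial order in (3). If $\rho L\le1$, it has order $(G^2/\mu)(1/n+\rho L+\eta/\rho)$, while
$$\theta^2\le(\rho L)\cdot\rho L,\qquad\ell\eta\mu=\Big(\rho L\,\frac\ell\kappa\Big)\cdot\frac\eta\rho.$$
Both of these terms are thus multiplied by at most $\rho L$, which is below $4/(\kappa-1)^2$ under (2).

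For example, to guarantee risk $O(G^2/(\mu n))$, bound (1) needs $\rho L\lesssim1/n$ and $\eta L\lesssim1/n^2$. For $n\ge\kappa^3\ell^2$, Theorem 11 gives the same guarantee with $\rho L\le n^{-1/2}$, $\eta=1/(\mu n\ell)$ and $T\ge4n\ell\log n$.

### 4.4 Tightness

**Theorem 13.** *For all $0<\mu\le L$, $G>0$, $\rho>0$, $n\ge1$ and $0<\eta\le2/(\mu+L)$, there is a problem with nonnegative quadratic losses, in dimension at most two, that satisfies Assumption 1 and on which SSAM has*
$$\liminf_{T\to\infty}\varepsilon_T\gtrsim\frac{G^2}\mu\Big(\frac1n+\eta\mu+\theta^2\Big).$$

*Proof.* We give two problems, both with $w_0=w^*=0$, and take the worse one.

*Sampling error.* Let $z$ be uniform on $\{\pm1\}$, let $c=G/(2\mu)$, and put $f(w,z)=\frac\mu2(w-cz)^2$. Here SSAM coincides with SGD, stays in $\mathcal W=[-c,c]$, and satisfies
$$w_T=c\sum_{t<T}\eta\mu(1-\eta\mu)^{T-1-t}z_{i_t}.$$
Since $\mathbb E[z_{i_t}z_{i_r}]=1/n$ for $t\ne r$,
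$$\lim_{T\to\infty}\varepsilon_T=\frac{G^2}{8\mu}\Big(\frac1n+\Big(1-\frac1n\Big)\frac{\eta\mu}{2-\eta\mu}\Big)\ge\frac{G^2}{8\mu}\max\Big\{\frac1n,\frac{\eta\mu}2\Big\}.$$
As $\theta<1$, this proves the theorem if $n\le2$ or $\eta\mu>1/2$. Assume from now on that $n\ge3$ and $\eta\mu\le1/2$.

*Renormalization bias.* Let $c=G/3$, and set
$$\Lambda=\mu+\frac{\theta(1+\rho\mu)}{4\rho}\le\mu+\frac{L-\mu}8,\qquad K=\frac{1+\rho\Lambda}{1+\rho\mu}=1+\frac\theta4.$$
Let $z$ take the values $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. For $w=(x,y)$, define
$$f(w,0)=\frac\mu2\Big(x-\frac c\mu\Big)^2+\frac\mu2y^2,\qquad f(w,z)=\frac\mu2\Big(x+\frac c\mu\Big)^2+\frac\Lambda2\Big(y-\frac{cz}\Lambda\Big)^2\quad(z=\pm1).$$
Use the coordinates $X=\mu x/c$ and $Y=\Lambda y/c$. A step on $z=0$ is
$$(X,Y)\mapsto\big(X-\eta\mu(X-1),\ (1-\eta\mu)Y\big).$$
A step on $z=\pm1$ is
$$(X,Y)\mapsto\big(X-\eta\mu\omega_z(X+1),\ Y-\eta\Lambda K\omega_z(Y-z)\big),$$
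where
$$\omega_z=\Big[1+(K^2-1)\frac{(Y-z)^2}{(X+1)^2+(Y-z)^2}\Big]^{-1/2}\le1.$$
If the denominator vanishes, the step is zero and we take $\omega_z=1$.

Since $\eta\Lambda K\le\frac34\cdot\frac54<1$, the square $|X|,|Y|\le1$ is invariant. On this square all gradients have norm at most $\sqrt8\,c\le G$, so Assumption 1 holds.

At each point of the square, some $z\in\{\pm1\}$ has $|Y-z|\ge1$. For this $z$, the fraction in $\omega_z$ is at least $1/5$. As $K^2-1\ge\theta/2$, we get
$$\omega_z\le(1+\theta/10)^{-1/2}\le1-\theta/25.$$
Let $\pi_z$ be the frequency of $z$ in $S$. Using $X_t+1\ge0$ and $\min\{\pi_1,\pi_{-1}\}\ge\pi_1\pi_{-1}$, we obtain
$$\mathbb E_t[X_{t+1}+1]\ge\Big(1-\eta\mu\Big(1-\frac{\theta\pi_1\pi_{-1}}{25}\Big)\Big)(X_t+1)+2\eta\mu\pi_0.$$
It follows that
$$\liminf_{T\to\infty}\mathbb E[X_T+1\mid S]\ge\frac{2\pi_0}{1-\theta\pi_1\pi_{-1}/25}\ge2\pi_0+\frac{2\theta}{25}\pi_0\pi_1\pi_{-1}.$$
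There are finitely many samples $S$, and
$$\mathbb E\pi_0=\frac12,\qquad\mathbb E[\pi_0\pi_1\pi_{-1}]=\frac{(n-1)(n-2)}{32n^2}\ge\frac1{144}.$$
Hence $\liminf_T\mathbb EX_T\ge\theta/1800$. Since $\varepsilon_T\ge\frac{c^2}{2\mu}(\mathbb EX_T)^2$, we conclude that $\liminf_T\varepsilon_T\gtrsim\theta^2G^2/\mu$. ∎

**Corollary 14.** *Let $\eta\le2/(\mu+L)$, and suppose that condition (a) or (b) of Theorem 11 holds. Then*
$$\sup\ \limsup_{T\to\infty}\bar\varepsilon_T\ \asymp\ \frac{G^2}\mu\Big(\frac1n+\eta\mu+\theta^2\Big),$$
*where the supremum is over all problems, in any dimension, that satisfy Assumption 1.*

*Proof.* Combine Theorems 11 and 13. ∎

**Remark 15.** The upper bounds of Tan et al. (2025) favor SSAM over SAM in the long run. The actual risks can be ordered the other way. Take $\kappa\ge2$, $\rho L\le1/(5\sqrt\kappa)$ and $\eta\le1/(2L)$. In the second problem above, SAM also leaves the square invariant, because $\eta\Lambda(1+\rho\Lambda)\le1$. Let $T\to\infty$, and then let $n\to\infty$ and $\eta\to0$. By Theorem 5, the remaining risk of SAM is at most $L\rho^2G^2/2$. That of SSAM is $\gtrsim\kappa L\rho^2G^2$, since $\theta\ge\rho L/7$. The reason is that renormalization gives unequal weights to the examples, which displaces the solution along a direction of low curvature.

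## 5 Conclusion

We determined the worst-case order of the long-run excess risk of SSAM on smooth, strongly convex losses. The result covers the whole parameter range of the earlier bound, and every radius when $\eta\le1/L$ and $n\ge\kappa^3\ell^2$. It holds even though SSAM need not be uniformly stable.

Two gaps remain. When neither condition of Theorem 11 holds, we do not know whether the remainder $R$ is necessary. We also do not know whether the factor $\ell$ is needed for the last iterate. Our results concern single-example updates on strongly convex losses, so they do not conflict with the gains reported for SSAM on neural networks.

## Appendix A. Proof of Proposition 1

*The loss.* Let $p=(1,3)^\top$ and $q=(3,1)^\top$. Let $\psi_1,\psi_2$ be the even, continuously differentiable, piecewise quadratic functions that vanish at zero and satisfy, almost everywhere,
$$\psi_1''(x)=\mathbf 1\{|x|<\rho/2\},\qquad\psi_2''(x)=\mathbf 1\{2\rho<|x|<4\rho\}.$$
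For $z\in\{\pm1\}$, define
$$f(w,z)=\tfrac12\|w+ze_1\|^2+\psi_1(\langle p,w\rangle)+\psi_2(\langle q,w\rangle).$$
This loss is $1$-strongly convex. It is $17$-smooth because $\|pp^\top+qq^\top\|=16$. For $\rho\le1/8$, the function $f-\frac12\|w\|^2$ is convex and $2$-Lipschitz, so Remark 4 applies with $G=4$.

*An expanding direction.* Write the SSAM step as $w-\eta V_z(w)$. Here $V_z=\|g\|\hat h$, where $g$ and $h$ are the two gradients and a hat denotes normalization. The Hessian of $f$ equals $A=I+pp^\top$ near the origin. It equals $B=I+qq^\top$ near the corresponding ascent point $z\rho e_1$. Thus $V_z$ is smooth near the origin, with
$$DV_z=\hat h\hat g^\top A+\gamma(I-\hat h\hat h^\top)B(I+\rho A).$$
At the origin $\hat g=ze_1$, and Lemma 2 gives $\hat h\to ze_1$ and $\gamma\to1$ as $\rho\to0$. Therefore
$$DV_z(0)\to H:=e_1e_1^\top A+e_2e_2^\top B=\begin{pmatrix}2&3\\3&2\end{pmatrix}.$$
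The coordinates $v_\pm=(v_1\pm v_2)/\sqrt2$ diagonalize $H$, with eigenvalues $5$ and $-1$ respectively. Put $\Psi(v)=2v_-^2-v_+^2$, so that $\Psi(e_1)>0$. For every sufficiently small $\rho$, we have $\Psi(V_1(0))>0$, and there is $r>0$ such that $\|DV_{\pm1}(w)-H\|\le1/2$ whenever $\|w\|\le2r$. The radius $r$ does not depend on $n$.

*The mean flows separate.* Let $S$ contain equally many examples of each sign, and obtain $S'$ by changing one $-1$ to $1$. Let $V_S$ and $V_{S'}$ be the sample averages of $V_z$. By symmetry, $V_{-1}(0)=-V_1(0)$. Hence $V_S(0)=0$ and $V_{S'}(0)=\frac2nV_1(0)$.

The flow $\dot w=-V_S(w)$ started at the origin stays there. For the flow $\dot w=-V_{S'}(w)$ started at the origin, the velocity $v=\dot w$ satisfies $\dot v=-DV_{S'}(w)v$ and $\Psi(v(0))>0$. As long as $\|w\|\le r$,
$$\frac{d}{dt}\Psi(v)\ge4v_-^2+10v_+^2-2\|v\|^2\ge\Psi(v).$$
The velocity is bounded on this ball, so the exponential growth of $\Psi(v)$ cannot continue indefinitely. The flow therefore reaches a point $\tilde w$ with $\|\tilde w\|=r$ at some finite time $\tau$.

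*The iterates follow the flows.* Take $T=\lfloor\tau/\eta\rfloor$. On either sample, SSAM is the Euler scheme for the mean flow plus a martingale with increments bounded by $2\eta G$. By Doob's inequality, the maximum of this martingale over $T$ steps tends to zero in probability as $\eta\to0$. Both mean fields are Lipschitz on $\{\|w\|\le2r\}$. Grönwall's inequality, applied up to the exit time from this ball, shows that $w_T(S)\to0$ and $w_T(S')\to\tilde w$ in probability.

Finally,
$$\frac12\sum_{z=\pm1}\big(f(\tilde w,z)-f(0,z)\big)\ge\frac{r^2}2.$$
The iterates are bounded, so the expectations converge, and the proposition holds with $c=r^2/4$. ∎

## Appendix B. The Parameter Range of the Earlier Bound

Assume (2). Since $4\mu(\mu+\rho L^2)\le(1+\rho L)(\mu+L)^2$, the bracket in (2) is at most $2/((1+\rho L)(\mu+L))$. Lemma 2 gives $\gamma_{\rm upp}\ge1/(1+\rho L)$, and so $\eta\le2/(\mu+L)$.

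The bracket is positive only if $\rho L(\kappa-1)^2<4$. For $\kappa\ge2$, this gives
$$\theta\le\frac{\rho L(\kappa-1)}{2\kappa}\le\frac2{\kappa(\kappa-1)}\le\frac4{\kappa^2}.$$
For $\kappa<2$, the bound $\theta\le4/\kappa^2$ holds because $\theta<1$. Thus $\kappa^3\ell^2\theta^2\le16\ell^2/\kappa\le64/e<25$, which is condition (a).
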